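\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Td}{\mathbb T^d}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\bk}{\mathbf k}
\newcommand{\bl}{\mathbf l}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

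\title{Noise-Induced Forgetting of Terminal Rewards in Minimax Dynamic
Programming and Nonconvex Hamilton--Jacobi Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a dynamic programming recursion with both a maximizing and a
minimizing player forgets its terminal reward.  The answer comes from a theorem
on independent random nonexpansive self-maps of a closed convex subset of a
separable Banach space.  If their images are uniformly totally bounded, then
uniform forgetting in law forces the whole image to shrink to a point.  In
particular, i.i.d.\ nonexpansive maps of a compact convex set synchronize if and
only if they have a unique stationary law.  For additive i.i.d.\ noise we
determine exactly which laws synchronize every sequence of nonexpansive maps
with values in a compact set.  Noise of size $\sigma$ with such a law reaches
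any fixed accuracy in $O(\sigma^{-2})$ steps.  Hence time-varying minimax
problems on a compact state space, with equicontinuous value functions, forget
all terminal rewards at once when such noise is added to the stage rewards.  A
two-state game shows that the time scale is optimal and that the decay need not
be exponential.  Under standard growth and continuity conditions, we deduce the
one force--one solution principle for nonconvex, time-dependent
Hamilton--Jacobi equations on the $d$-torus with nondegenerate forcing.  No
long-time property of the unforced equation is assumed.  If the Hamiltonian is
asymptotic to $|p|^2/2$, white noise in $2d+2$ Fourier modes is enough.
\end{abstract}

\section{Introduction}\label{sec:intro}
A planner with a finite horizon replaces the remote future by a terminal
reward, which is usually a guess.  The procedure is reliable when the guess has
little influence on early decisions.

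\citet{huang2026} prove that this influence decays exponentially near a
hyperbolic steady extremal, under a transversality condition at the endpoints.
Unlike the results of \citet{na2020} and \citet{shin2022}, theirs does not use
optimality.  The control Hessian need only be invertible, so saddle points of
zero-sum games are allowed.  This suggests a global question: does forgetting
require a single optimizing agent?  Far from a steady state, forgetting can fail
even for one agent, for example when two modes of operation are equally good.
We therefore add a small random term to each stage reward and ask whether that
restores it.  With two opposing players there are no action-minimizing paths to
compare.  In continuous time this is the passage from convex to nonconvex
Hamiltonians \citep{evans1984}.

First, \citet{ekms2000} and \citet{iturriaga2003} prove the one force--one
solution principle for randomly forced Hamilton--Jacobi equations with a convex
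quadratic Hamiltonian.  The principle says that there is one solution defined
for all times, up to a constant, and that it attracts all others.
\citet{ikz2020} obtain an exponential rate for kicked forcing in every
dimension, and \citet{merlet2010} proves generic loss of memory for i.i.d.\
max-plus matrices.  These arguments analyze optimal paths; ours uses only
nonexpansiveness and compactness.  Second, \citet{dirr2005} treat more general
Hamiltonians, and \citet{debussche2015} treat scalar conservation laws with
nonconvex flux.  They use long intervals on which the noise is almost absent,
and so rely on attraction for the unforced equation.  That attraction can fail
\citep{barles2000,fathi2000}, and we do not assume it.  Third,
\citet{flandoli2017} deduce synchronization from mixing for order-preserving
systems.  Bellman operators preserve order, but value functions can mix only
modulo constants, and the order does not pass to this quotient.  We prove the
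implication with convexity in place of order.  Fourth, \citet{bednarski2025}
show that absolutely continuous noise of size $\sigma$ separates the singular
values of an arbitrary product of bounded matrices at rate $\sigma^2$.  We
obtain the same time scale for arbitrary sequences of nonlinear nonexpansive
maps with compact range.

Our aim is a forgetting criterion that does not depend on the structure of the
recursion.  There are four contributions.  First, for independent nonexpansive
self-maps of a convex set with uniformly totally bounded images, we show that
forgetting in law implies pathwise forgetting, with constants that depend only
on packing numbers (Theorem~\ref{thm:main}).  Second, we give a necessary and
sufficient condition on an additive noise law for it to synchronize all
nonexpansive systems with compact range, and we obtain the time scale
$\sigma^{-2}$ (Theorem~\ref{thm:additive}).  The law need not have a density or
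any moments.  Third, we apply this to minimax, stochastic, and risk-sensitive
dynamic programming with equicontinuous values (Theorem~\ref{thm:dp}).  Fourth,
we prove the one force--one solution principle on $\Td$ for nonconvex
Hamiltonians with superlinear power growth and the continuity properties stated
in Section~\ref{sec:hj}.  The forcing is either nondegenerate or, for
asymptotically quadratic Hamiltonians, white in finitely many modes
(Theorem~\ref{thm:hj}).

The results concern value functions and the near-optimality of first moves.
They give no exponential decay of the error, which is false in this generality.
Section~\ref{sec:model} sets up the model, Section~\ref{sec:sync} proves the
synchronization theorem, Sections~\ref{sec:additive}--\ref{sec:dp} treat
additive noise and terminal rewards, Section~\ref{sec:hj} treats
Hamilton--Jacobi equations, and Section~\ref{sec:example} gives the lower
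bounds.

\section{Model, reduction, and hypotheses}\label{sec:model}
Let $\cX$ be a compact metric space.  A \emph{Bellman operator} is a map
$\cT:C(\cX)\to C(\cX)$ such that
\begin{equation}\label{eq:bellman}
 V\le V'\ \Longrightarrow\ \cT V\le\cT V',\qquad
 \cT(V+c)=\cT V+c\quad(c\in\R).
\end{equation}
The main example, whenever it preserves continuity, is
\begin{equation}\label{eq:game}
 (\cT_tV)(x)=\sup_u\inf_w
 \Bigl\{-\ell_t(x,u,w)+\int V(y)\,P_t(dy\mid x,u,w)\Bigr\}.
\end{equation}
Here $u$ may be an action, a mixed action, or a rule for reacting to $w$.
Risk-sensitive recursions also satisfy \eqref{eq:bellman}.

Fix a deterministic sequence $(\cT_t)$ of Bellman operators, i.i.d.\ random
functions $\xi_t\in C(\cX)$, and $0<\sigma\le1$.  For a terminal reward
$r\in C(\cX)$, define
\begin{equation}\label{eq:recursion}
 V_{T,T}^r=r,\qquad V_{t,T}^r=\cT_t(V_{t+1,T}^r+\sigma\xi_{t+1}).
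\end{equation}
Thus arrival at $x$ at time $t$ earns the extra reward $\sigma\xi_t(x)$.  The
functions $\xi_t$ are part of the problem data and are known to the players.
Additive constants do not affect decisions, so we measure the influence of the
terminal reward by
\begin{equation}\label{eq:Delta}
 \Delta_{t,T}=\sup_{r,\tilde r\in C(\cX)}
 \osc\bigl(V_{t,T}^r-V_{t,T}^{\tilde r}\bigr),\qquad
 \osc v=\max v-\min v .
\end{equation}
The supremum is taken after the noise is drawn.

\subsection{Reduction to nonexpansive maps}
The quotient $C(\cX)/\R$ is a separable Banach space with norm $\osc$.  By
\eqref{eq:bellman},
$\min(V-V')\le\cT V-\cT V'\le\max(V-V')$.  Hence $\cT$ induces a nonexpansive,
that is $1$-Lipschitz, map of the quotient.

From now on $E$ is any separable Banach space, $F_t:E\to E$ are deterministic
nonexpansive maps, and the $\xi_t$ are i.i.d.\ in $E$ with law $\mu$ and support
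$S$.  Put
\begin{equation}\label{eq:system}
 f_t(x)=F_t(x+\sigma\xi_t),\qquad
 \Phi_{s,t}=f_t\circ\cdots\circ f_{s+1}.
\end{equation}
For a map $g$, let $\Delta(g)$ be the diameter of its image.  After reversing
time, \eqref{eq:recursion} has the form \eqref{eq:system}, and \eqref{eq:Delta}
is such a diameter.

\subsection{Conditions on the noise and on the maps}
We use two hypotheses.
\begin{enumerate}
\item[(S)] For each $v\in E\setminus\{0\}$ there are $\xi,\xi'\in S$ with
$\norm{v+\xi-\xi'}<\norm v$.
\item[(C)] There are an integer $k\ge1$ and compact sets $K_\eta\subset E$,
$0<\eta<1$, such that $\PP\bigl(\Phi_{s,s+k}(E)\subset K_\eta\bigr)\ge1-\eta$
for all $s$.
\end{enumerate}
The bound in (C) then holds for all longer intervals.  We say that (C) holds
\emph{with a fixed set} if $K_\eta$ does not depend on $\eta$.

Condition (S) holds for every Gaussian law with full support.  It also holds for
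bounded noise $\sum_j\omega_je_j$, where $\sum_j\norm{e_j}<\infty$, the $e_j$
span a dense subspace, and the $\omega_j$ are independent with support $[-1,1]$.
Indeed, some finite combination $h$ of the $e_j$ has $\norm{v+h}<\norm v$.  By
convexity so does every small positive multiple of $h$, and these lie in $S-S$.
If $\dim E=\infty$, then (S) excludes finite-dimensional noise.

For \eqref{eq:recursion}, condition (C) is a controllability assumption.  By the
Arzel\`a--Ascoli theorem, it asks that the $k$-step values have, with high
probability, a modulus of continuity independent of $r$.  It holds with $k=1$
and a fixed set for
\[
 (\cT_tV)(x)=\inf_w\max_y\{V(y)-h_t(x,w,y)\},
\]
provided the $h_t$ are bounded and have a common modulus of continuity in $x$.
It also holds for \eqref{eq:game} if $\cX$ is finite, $|\ell_t|\le b$, and the
maximizer can force any prescribed state in exactly $k$ steps.  In that case
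$\osc V^r_{t,t+k}\le2kb+\sum_{j=1}^k\osc\xi_{t+j}$.  Some such assumption is
needed, since the identity operator forgets nothing.

\section{Pathwise estimates from mixing}\label{sec:sync}
In this section the randomness need not be additive.  Let $\cC\subset E$ be
nonempty, closed, and convex.  A \emph{random map} is a random nonexpansive map
$g:\cC\to\cC$ whose evaluations are measurable.  Let $n_s(g)$ be the largest
number of points of $g(\cC)$ at pairwise distances greater than $s$.  For
nonexpansive $f,g,h$,
\begin{equation}\label{eq:monotone}
 \Delta(h\circ g\circ f)\le\Delta(g),\qquad n_s(h\circ g\circ f)\le n_s(g).
\end{equation}

Fix a dense sequence $(z_i)$ in $\cC$.  The quantities $\Delta(g)$ and $n_s(g)$
can be computed on this sequence, so they are measurable.  Scan
$g(z_1),g(z_2),\dots$ and keep each point that is farther than $s$ from all
points kept before.  If $n_s(g)<\infty$, this selects at most $n_s(g)$ points
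measurably, and every point of $g(\cC)$ is within $s$ of one of them.  We call
them the \emph{$s$-net of $g$}.

\begin{definition}[Mixing map]
A random map $g$ is $\delta$-mixing if
$|\EE\phi(g(x))-\EE\phi(g(y))|\le\delta$ for all $x,y\in\cC$ and all
$1$-Lipschitz $\phi:\cC\to[0,1]$.
\end{definition}

This is a property of one-point laws only.  It is preserved when $g$ is composed
on either side with independent random maps.

\begin{theorem}[Mixing implies synchronization]\label{thm:main}
Let $N:(0,1)\to\mathbb N$ and $0<\eps<1$, and put
\begin{equation}\label{eq:constants}
 \rho=\frac{\eps}{20N(\eps/2)},\quad
 \delta=\frac{\rho}{4N(\rho)},\quad
 M=\Bigl\lceil\frac1\delta\log\frac2\delta\Bigr\rceil,\quad
 J=M(6M)^{N(\rho)+\lceil1/\rho\rceil}.
\end{equation}
Let $g_1,g_2,\dots$ be independent $\delta$-mixing random maps, not necessarily
with the same law.  Suppose that each satisfies, with probability at least $1/2$,
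\begin{equation}\label{eq:profile}
 \Delta(g_i)\le1,\qquad n_s(g_i)\le N(s)\quad(0<s<1).
\end{equation}
Then, for every $j\ge1$,
\[
 \PP\bigl(\Delta(g_{jJ}\circ\cdots\circ g_1)>\eps\bigr)\le2^{-j}.
\]
\end{theorem}

The idea is as follows.  An image that has stopped shrinking is carried along
almost rigidly.  By convexity there is a central point, whose largest distance
to the image is less than the diameter.  Mixing forces every other point to be
just as central, which is impossible.  Central points come from the theory of
normal structure \citep{brodskii1948}.  The use of a largest set that cannot be
collapsed is familiar from synchronizing automata \citep{trahtman2009}.

With the constants \eqref{eq:constants}, say that a random map $g$ has
\emph{type $(\beta,m)$} if it is $\delta$-mixing and, with probability at least
$1-\delta$,
\begin{equation}\label{eq:type}
 \Delta(g)\le\beta,\qquad n_\rho(g)\le m,\qquad n_{\eps/2}(g)\le N(\eps/2).
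\end{equation}

\begin{lemma}[Loss of packing number or of diameter]\label{lem:alternative}
Let $A,f,B$ be independent random maps of type $(\beta,m)$, where
$\eps\le\beta\le1$ and $m\le N(\rho)$.  Then $G=B\circ f\circ A$ satisfies
\begin{equation}\label{eq:alternative}
 \PP\bigl(n_\rho(G)\le m-1\bigr)\ge\delta
 \qquad\text{or}\qquad
 \PP\bigl(\Delta(G)\le\beta-\rho\bigr)\ge\tfrac12 .
\end{equation}
\end{lemma}

\begin{proof}
Assume that the first inequality fails.  If $A$ satisfies \eqref{eq:type}, let
$c\in\cC$ be the arithmetic mean of its $\eps/2$-net, and let
$a_1,\dots,a_{N(\rho)}$ list its $\rho$-net, with repetitions if needed.
Otherwise let all these points equal $z_1$.

In the first case, each $y\in A(\cC)$ is within $\eps/2$ of one point of the
$\eps/2$-net and within $\beta$ of the others.  If that net has $n$ points, then
\begin{equation}\label{eq:center}
 \norm{c-y}\le\beta-\frac{\beta-\eps/2}{n}\le\beta-10\rho .
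\end{equation}
Define
\[
 \phi_B(x)=\min\Bigl\{1,\Bigl(\sup_{z\in\cC}\norm{B(x)-B(z)}
 -\beta+9\rho\Bigr)_+\Bigr\}.
\]
This function is $1$-Lipschitz with values in $[0,1]$.

Suppose that $A$ and $B$ satisfy \eqref{eq:type} and that $n_\rho(G)\ge m$.
Then $G(\cC)$ contains $m$ points at pairwise distances greater than $\rho$.
They lie in $B(\cC)$, which contains no $m+1$ such points.  Every $B(z)$ is
therefore within $\rho$ of $B(f(y))$ for some $y\in A(\cC)$.  By
\eqref{eq:center},
\[
 \norm{B(f(c))-B(z)}\le\norm{c-y}+\rho\le\beta-9\rho ,
\]
so $\phi_B(f(c))=0$.  Each of the three suppositions fails with probability at
most $\delta$.  Hence $\EE\phi_B(f(c))\le3\delta$.

Now condition on $A$ and $B$.  This fixes $c$, the $a_i$, and $\phi_B$, and
leaves the law of $f$ unchanged.  Since $f$ is $\delta$-mixing, we get
$\EE\phi_B(f(a_i))\le4\delta$ for each $i$.  Markov's inequality gives
\[
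 \PP\Bigl(\max_i\phi_B(f(a_i))>4\rho\Bigr)
 \le\frac{N(\rho)\delta}{\rho}=\frac14 .
\]
With probability at least $3/4-\delta\ge1/2$, this event does not occur and $A$
satisfies \eqref{eq:type}.  Since $4\rho<1$, we then have
$\norm{B(f(a_i))-B(z)}\le\beta-5\rho$ for all $i$ and $z$.  Every point of
$G(\cC)$ is within $\rho$ of some $B(f(a_i))$.  Thus $\Delta(G)\le\beta-4\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:monotone} and independence, it suffices to take $j=1$.  Note that
$2^{-M}\le(1-\delta)^M\le\delta/2$.  Composing the $g_i$ in consecutive groups of
$M$ therefore gives $J/M$ independent maps of type $(1,N(\rho))$.

Suppose we have $6ML$ independent maps of type $(\beta,m)$ with $\beta\ge\eps$.
Form $2ML$ consecutive triples.  By Lemma~\ref{lem:alternative}, at least $ML$
triples satisfy the same inequality in \eqref{eq:alternative}.  Cut the whole
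sequence into $L$ consecutive groups, each containing at least $M$ of those
triples.  The cuts depend only on the laws, so the $L$ compositions are
independent.  They are $\delta$-mixing.

By \eqref{eq:monotone}, a group fails the old bounds \eqref{eq:type} only if all
its members do.  This has probability at most $\delta^2\le\delta/2$.  It fails
the improved bound with probability at most $(1-\delta)^M\le\delta/2$.  Hence
either all $L$ compositions have type $(\beta,m-1)$, or all have type
$(\beta-\rho,m)$.

No map has type $(\beta,0)$.  After at most $N(\rho)+\lceil1/\rho\rceil$ rounds
we must therefore reach $\beta<\eps$, and the choice of $J$ allows that many
rounds.  Then $\Delta(g_J\circ\cdots\circ g_1)\le\eps$ with probability at least
$1-\delta\ge1/2$.
\end{proof}

\medskip\noindent\textit{Change of scale.}
Suppose that $\PP(g_i(\cC)\subset K)\ge1/2$ for one compact set $K$.  Dividing
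the norm by $\max\{1,\diam K\}$ gives \eqref{eq:profile}, with $N$ the packing
function of $K$, and preserves $\delta$-mixing.  So the conclusion of
Theorem~\ref{thm:main} holds with $\delta$ and $J$ depending only on $K$ and
$\eps$.

\begin{corollary}[Unique ergodicity and synchronization]\label{cor:iid}
Let $\cC$ be compact and convex, and let $f_1,f_2,\dots$ be i.i.d.\ random maps.
The chain $x_t=f_t(x_{t-1})$ has a unique stationary law if and only if
$\Delta(f_t\circ\cdots\circ f_1)\to0$ almost surely.
\end{corollary}

\begin{proof}
The transition kernel $P$ is Feller, so a stationary law exists.  If the
diameters tend to zero, two stationary laws agree on Lipschitz functions and
hence coincide.

Conversely, let the stationary law be unique.  For any points $y_n$, every weak
limit of $n^{-1}\sum_{t=1}^nP^t(y_n,\cdot)$ is stationary.  These averages
therefore converge in the bounded Lipschitz metric, uniformly in the starting
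point.  Given $\eps$, take $\delta$ and $J$ from Theorem~\ref{thm:main}.  Cut
$(f_t)$ into blocks whose lengths are independent of each other and of the maps,
and uniform on $\{1,\dots,n\}$.  The block compositions are i.i.d., and they are
$\delta$-mixing for large $n$.  Hence
$\PP(\Delta(f_{jJn}\circ\cdots\circ f_1)>\eps)\le2^{-j}$.  The diameters are
nonincreasing, so they tend to zero almost surely.
\end{proof}

Convexity cannot be dropped.  Uniform random rotations of a circle are
$0$-mixing and preserve all distances.

\section{Additive noise and the forgetting time}\label{sec:additive}
We return to \eqref{eq:system}, with $\cC=E$.

\begin{theorem}[Characterization of synchronizing noise]\label{thm:additive}
Assume \textup{(S)} and \textup{(C)}.  For every $\eps>0$ there is $c_\eps>0$
such that
\begin{equation}\label{eq:additive}
 \PP\bigl(\Delta(\Phi_{0,T})>\eps\bigr)
 \le2\exp\Bigl(-\frac{c_\eps T}{k+\sigma^{-2}}\Bigr),\qquad T\ge1 .
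\end{equation}
The constant depends only on $\eps$, $\mu$, and the sets $K_\eta$.  It does not
otherwise depend on the maps $F_t$, on $k$, or on $\sigma\in(0,1]$.

Conversely, if \textup{(S)} fails, there is a nonexpansive map $F$ with values in
a compact segment for which, with $F_t=F$ and $\sigma=1$, almost surely
$\inf_T\Delta(\Phi_{0,T})>0$.
\end{theorem}

To apply Theorem~\ref{thm:main} we need a bound on the mixing time.

\medskip\noindent\textit{Uniform form of \textup{(S)}.}
Fix $\eta\in(0,1)$.  There are $\theta\in(0,1]$ and finitely many pairs $(U,U')$
of Borel sets with $\mu(U),\mu(U')\ge\theta$ that have the following property.
For each $v\in K_\eta-K_\eta$ with $\norm v\ge\eta$, one of the pairs satisfies
\begin{equation}\label{eq:theta}
 \norm{v+\xi-\xi'}\le\norm v-\theta\qquad(\xi\in U,\ \xi'\in U').
\end{equation}
Indeed, the strict inequality in (S) holds with a positive margin on a
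neighborhood of $(v,\xi,\xi')$.  Balls centered in $S$ have positive measure, and
the set of vectors $v$ is compact.  By convexity of the norm, \eqref{eq:theta}
implies
\begin{equation}\label{eq:gain}
 \norm{v+\sigma(\xi-\xi')}\le\norm v-\sigma\theta .
\end{equation}

\begin{lemma}[Mixing time]\label{lem:mixing}
Assume \textup{(S)} and \textup{(C)}, and put $R=\max\{1,\diam K_\eta\}$.  If
\begin{equation}\label{eq:mixing-time}
 n\ge R^2\theta^{-5}\eta^{-4}\sigma^{-2},
\end{equation}
then $\Phi_{s,s+k+n}$ is $6\eta$-mixing for every $s$.
\end{lemma}

\begin{proof}
We use a coupling in which one marginal is slightly changed, in the spirit of
\citet{hairer2011}.  Take $s=0$, fix $x,y\in E$, and put
$\lambda=\eta\sqrt{\theta/n}$.  Let $X_t$ start at $x$ and be driven by $\xi_t$.
Let $Y_t$ start at $y$ and be driven by the following sequence $\tilde\xi_t$.

Call a step $t\in\{k+1,\dots,k+n\}$ \emph{active} if
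$X_{t-1},Y_{t-1}\in K_\eta$ and $v=X_{t-1}-Y_{t-1}$ has norm at least $\eta$.  At
an active step, take the first pair $(U,U')$ satisfying \eqref{eq:theta}.  If
$\xi_t\in U$, then with probability $\lambda$ draw $\tilde\xi_t$ from
$\mu(\cdot\mid U')$, and call this a \emph{replacement}.  In all other cases put
$\tilde\xi_t=\xi_t$.

At an active step, the law of $\tilde\xi_t$ given the whole past has
$\mu$-density
\[
 1-\lambda1_U+\lambda\frac{\mu(U)}{\mu(U')}1_{U'} .
\]
Its $\chi^2$-divergence from $\mu$, and hence its relative entropy, is at most
$2\lambda^2/\theta$.  By convexity of relative entropy, the same bound holds
given only $\tilde\xi_1,\dots,\tilde\xi_{t-1}$.  The chain rule and Pinsker's
inequality give
\begin{equation}\label{eq:tv}
 d_{\rm TV}\bigl(\operatorname{Law}(\tilde\xi_1,\dots,\tilde\xi_{k+n}),
 \mu^{\otimes(k+n)}\bigr)\le\lambda\sqrt{n/\theta}=\eta .
\end{equation}

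The distance $\norm{X_t-Y_t}$ never increases.  It is at most $R$ just before the
first replacement, and by \eqref{eq:gain} each replacement lowers it by at least
$\sigma\theta$.  So there are at most $R/(\sigma\theta)$ replacements.  An active
step is a replacement with conditional probability at least $\lambda\theta$.
Therefore
\[
 \frac1n\sum_{t=k+1}^{k+n}\PP(t\text{ is active})
 \le\frac{R}{\sigma\theta^2\lambda n}
 =\frac{R}{\sigma\theta^{5/2}\eta\sqrt n}\le\eta .
\]
Choose $t$ in this range with $\PP(t\text{ is active})\le\eta$.  By (C) and
\eqref{eq:tv}, we have $\PP(X_{t-1}\notin K_\eta)\le\eta$ and
$\PP(Y_{t-1}\notin K_\eta)\le2\eta$.  Hence
$\PP(\norm{X_{k+n}-Y_{k+n}}\ge\eta)\le4\eta$.

For a $1$-Lipschitz $\phi:E\to[0,1]$ this gives
$|\EE\phi(X_{k+n})-\EE\phi(Y_{k+n})|\le5\eta$.  By \eqref{eq:tv},
$\EE\phi(Y_{k+n})$ is within $\eta$ of $\EE\phi(\Phi_{0,k+n}(y))$.
\end{proof}

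\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Take $\delta$ and $J$ from Theorem~\ref{thm:main} for $K_{1/2}$ and $\eps$.
Lemma~\ref{lem:mixing} with $\eta=\delta/6$ gives a block length
$L\le C(k+\sigma^{-2})$ for which the maps $\Phi_{(i-1)L,iL}$ are
$\delta$-mixing.  They are independent, and each has image in $K_{1/2}$ with
probability at least $1/2$.  Thus
$\PP(\Delta(\Phi_{0,T})>\eps)\le2^{-\lfloor T/(JL)\rfloor}$, which proves
\eqref{eq:additive}.

If (S) fails at $v$, put $F(x)=\min\{1,\dist(x,S)/\norm v\}\,v$.  This map is
nonexpansive.  For every $\xi\in S$ it satisfies $F(\xi)=0$ and $F(v+\xi)=v$.  So
$0$ and $v$ are almost surely fixed by every $f_t$.
\end{proof}

\begin{corollary}[Polynomial decay in finite dimension]\label{cor:poly}
Let $\dim E=\nu<\infty$, let \textup{(C)} hold with a fixed set $K$, and let
$\mu$ dominate a positive multiple of Lebesgue measure on some ball.  Then
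\[
 \EE\,\Delta(\Phi_{0,T})\le C\Bigl(\frac{k+\sigma^{-2}}{T}\Bigr)^{\alpha},
 \qquad T\ge k,
\]
where $\alpha>0$ depends only on $\nu$, and $C$ depends only on $E$, $K$, and
$\mu$.
\end{corollary}

\begin{proof}
Rescale so that $\diam K\le1$.  Let the ball have center $\xi_0$ and radius $a$,
and put $s=\min\{\eta,a\}/2$.  For each $e$ in a finite $1/4$-net of the unit
sphere, let $U$ and $U'$ be the balls of radius $s/8$ about $\xi_0$ and
$\xi_0+se$.  If $\norm v\ge\eta$ and $e$ is within $1/4$ of $v/\norm v$, then
$\norm{v+\xi-\xi'}\le\norm v-s/2$ on $U\times U'$.  So (S) holds, and we may take
$\theta=c\eta^\nu$.

Let $\delta$ and $J$ be given by \eqref{eq:constants} for $\eps=1/2$ and
$N(s)=\lfloor(1+2/s)^\nu\rfloor$.  By a volume comparison, $N$ bounds the packing
numbers of every set of diameter at most one, for every norm on $E$.

Fix $j\ge1$.  By Lemma~\ref{lem:mixing}, blocks of some length
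$L\le C2^{(5\nu+4)j}(k+\sigma^{-2})$ are $2^{-j}\delta$-mixing.  For $i\le j$
they are then $\delta$-mixing in the norm $2^i\norm\cdot$.  Apply
Theorem~\ref{thm:main} successively in these norms.  By induction on $i\le j$,
any $J^i$ consecutive blocks have a composition with $\Delta\le2^{-i}$, with
probability at least $1/2$.  So $jJ^j$ blocks give $\EE\Delta\le2^{1-j}$.  Their
total length is at most $C(2^{5\nu+5}J)^j(k+\sigma^{-2})$.  The claim follows
with $1/\alpha=\log_2(2^{5\nu+5}J)$.
\end{proof}

\section{Application to terminal rewards}\label{sec:dp}
Take $E=C(\cX)/\R$, and let $\mu$ be the law of $\xi_t$ modulo constants.

\begin{theorem}[Global forgetting of the terminal reward]\label{thm:dp}
Let $(\cT_t)$ be Bellman operators such that \eqref{eq:recursion} satisfies
\textup{(C)}, and assume \textup{(S)}.  Then, for every $\eps>0$,
\begin{equation}\label{eq:dp}
 \boxed{\ \PP(\Delta_{t,T}>\eps)
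 \le2\exp\Bigl(-\frac{c_\eps(T-t)}{k+\sigma^{-2}}\Bigr)\ }
\end{equation}
with $c_\eps$ as in Theorem~\ref{thm:additive}.  Moreover:
\begin{enumerate}
\item[(i)] Almost surely, $V^r_{t,T}$ converges modulo constants as
$T\to\infty$, uniformly in the state and in $r$, to a limit independent of $r$.
\item[(ii)] For the operators \eqref{eq:game}, a first move that is optimal for
one terminal reward is $\Delta_{1,T}$-optimal for every other one.
\item[(iii)] If $\cX$ is finite, \textup{(C)} holds with a fixed set, and $\mu$
has a density bounded below by a positive constant on some ball, then
$\EE\Delta_{0,T}\le C((k+\sigma^{-2})/T)^\alpha$ for $T\ge k$.  The exponent
$\alpha>0$ depends only on $|\cX|$.
\end{enumerate}
\end{theorem}

\begin{proof}
After reversing time, \eqref{eq:dp} is Theorem~\ref{thm:additive} and (iii) is
Corollary~\ref{cor:poly}.  The closures in $E$ of the sets
$\{V^r_{t,T}:r\in C(\cX)\}$ decrease with $T$.  By \eqref{eq:dp} their diameters
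tend to zero almost surely, which proves (i).

For (ii), let $Q^r(x,u)$ be the infimum over $w$ in \eqref{eq:game}, with $t=0$
and $V=V^r_{1,T}+\sigma\xi_1$.  The difference $Q^r-Q^{\tilde r}$ lies between
the minimum and the maximum of $V^r_{1,T}-V^{\tilde r}_{1,T}$.  So a maximizer of
$Q^r(x,\cdot)$ maximizes $Q^{\tilde r}(x,\cdot)$ up to $\Delta_{1,T}$.
\end{proof}

The map in the converse part of Theorem~\ref{thm:additive} need not come from a
Bellman operator.  For noise with convex support, which includes all Gaussian
noise, (S) is necessary within this smaller class too.

\begin{proposition}[Necessity for Bellman operators]\label{prop:necessity}
Suppose that $S$ is convex and \textup{(S)} fails.  For each $\sigma\in(0,1]$
there is a Bellman operator $\cT$, with compact range modulo constants, such that
$\cT_t=\cT$ gives $\inf_T\Delta_{0,T}>0$ almost surely.
\end{proposition}

\begin{proof}
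Let (S) fail at $v$.  The set $S-S$ is convex and symmetric, so every element of
its linear span $\mathcal L$ has a small positive multiple in $S-S$.  By
convexity of the norm, $\dist(v,\mathcal L)=\norm v$.  This identity is
homogeneous, so we may assume $\min v=0$ and $\max v=1$.

The Hahn--Banach theorem gives a functional of norm one on $E$ that vanishes on
$\mathcal L$ and equals one at $v$.  It has the form $\pi_+-\pi_-$ with
probability measures $\pi_\pm$ on $\cX$, and it takes a constant value $b$ on
$S$.  Define
\[
 \cT V=(1-v)\,\pi_-(V)
 +v\,\min\bigl\{\max\{\pi_+(V)-\sigma b,\ \pi_-(V)\},\ \pi_-(V)+1\bigr\}.
\]
This operator satisfies \eqref{eq:bellman}.  Modulo constants its range is the
segment from $0$ to $v$.  For $\xi\in S$ it sends $\sigma\xi$ to $0$ and
$v+\sigma\xi$ to $v$.
\end{proof}

\section{Verification for nonconvex Hamilton--Jacobi equations}\label{sec:hj}
Let $\Td=(\R/2\pi\Z)^d$ and $E=C(\Td)/\R$.  In this section time runs forward,
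and $u,w$ denote functions on $\Td\times\R$.  Consider
\begin{equation}\label{eq:hj}
 \partial_tu+H(x,t,Du)=\sigma\,\partial_tW(x,t).
\end{equation}
The Hamiltonian is continuous and satisfies, for some $a,b>0$ and $q>1$,
\begin{gather}
 a|p|^q-b\le H(x,t,p)\le b(1+|p|^q),\label{eq:H1}\\
 |H(x,t,p)-H(y,t,p)|\le b|x-y|(1+|p|).\label{eq:H2}
\end{gather}
It need not be convex in $p$ or periodic in $t$.

\medskip\noindent\textit{Facts about viscosity solutions.}
We use the following standard results \citep{cil1992,barles1994}.  Let a
continuous Hamiltonian satisfy \eqref{eq:H2} on bounded time intervals.  Then
each continuous initial datum has a unique continuous viscosity solution, and
bounded semicontinuous sub- and supersolutions that are ordered initially stay
ordered.  If Hamiltonians converge locally uniformly to a continuous limit, the
upper and lower relaxed limits of uniformly bounded solutions are a subsolution
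and a supersolution of the limit equation.  For $H=c|p|^q$ the solution is given
by the Hopf--Lax formula.

\medskip\noindent\textit{Forcing.}
For \emph{kicked forcing}, $u$ solves the unforced equation between integer
times, and $\sigma\xi_j$ is added just after time $j$.  The $\xi_j\in C(\Td)$ are
i.i.d.\ with law $\mu$ in $E$.

For \emph{white forcing}, $W$ is a two-sided Brownian motion in $C^2(\Td)$, and
$\mu$ is the law of $W(1)$ in $E$.  In this case we also assume
\begin{equation}\label{eq:H3}
 |H(x,t,p)-H(x,t,p')|\le b(1+|p|+|p'|)|p-p'|,
\end{equation}
which restricts $q$ to $(1,2]$.  The solution started at time $s$ is $u=w+Z$,
where $Z(t)=\sigma(W(t)-W(s))$ and
\begin{equation}\label{eq:w}
 \partial_tw+H(x,t,Dw+DZ)=0 .
\end{equation}
By \eqref{eq:H3}, this Hamiltonian satisfies \eqref{eq:H2} on bounded time
intervals.

In both cases the solution operators $\Phi_{s,t}$ satisfy \eqref{eq:bellman}, and
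they are independent on disjoint intervals.

\begin{theorem}[One force, one solution]\label{thm:hj}
Assume \eqref{eq:H1}--\eqref{eq:H2} and $0<\sigma\le1$.  Suppose that one of the
following holds.
\begin{enumerate}
\item[(a)] The forcing is kicked, and $\mu$ satisfies \textup{(S)}.
\item[(b)] The forcing is white, \eqref{eq:H3} holds, and $\mu$ satisfies
\textup{(S)}.
\item[(c)] Condition \eqref{eq:H3} holds,
$\sup_{x,t}|H(x,t,p)-\frac12|p|^2|=o(|p|^2)$ as $|p|\to\infty$, and
\[
 W(x,t)=\sum_{\bk\in\{e_1,\dots,e_d,\one\}}
 \bigl(B_\bk(t)\cos(\bk\cdot x)+B'_\bk(t)\sin(\bk\cdot x)\bigr).
\]
Here $e_i$ are the coordinate vectors, $\one=e_1+\dots+e_d$, and the
$B_\bk,B'_\bk$ are independent standard Brownian motions.
\end{enumerate}
Then, for each $\eps>0$, there is $c>0$ such that, for all integers $s<t$,
\begin{equation}\label{eq:hj-rate}
 \PP\bigl(\Delta(\Phi_{s,t})>\eps\bigr)\le2e^{-c\sigma^2(t-s)}.
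\end{equation}
The constant $c$ is independent of $\sigma$ in cases \textup{(a)} and
\textup{(b)}, and may depend on $\sigma$ in case \textup{(c)}.

Almost surely, \eqref{eq:hj} has a solution $u^*$ on $\Td\times\R$, unique up to
an additive constant, and
\[
 \sup_{u_0\in C(\Td)}\osc\bigl(\Phi_{s,t}u_0-u^*(t)\bigr)\longrightarrow0
\]
both as $s\to-\infty$ with $t$ fixed and as $t\to+\infty$ with $s$ fixed.
\end{theorem}

For example, all three cases allow $H=\frac12(|p|-1)^2+g(x,t)$, where $g$ is
bounded, continuous, and uniformly Lipschitz in $x$.

The first lemma gives compactness.  It is a weak version of the H\"older estimate
of \citet{cannarsa2010}, and we include a short proof along the same lines.

\begin{lemma}[Uniform modulus of continuity]\label{lem:modulus}
Assume \eqref{eq:H1}.  Let $w$ be continuous on $\Td\times[t-1,t]$.  Suppose that
it solves \eqref{eq:w} on each interval of a finite partition of $[t-1,t]$, with
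$DZ$ continuous on each interval and $|DZ|\le\Lambda$.  Then $w(\cdot,t)$ has a
modulus of continuity depending only on $a,b,q,d,\Lambda$.
\end{lemma}

\begin{proof}
Lift $w$ to $\R^d$, and put $q'=q/(q-1)$ and $L(z,\tau)=|z|^{q'}\tau^{1-q'}$.  On
each interval, $w$ is a subsolution of $\partial_tw+a'|Dw|^q=b'$ and a
supersolution of $\partial_tw+b'|Dw|^q=-b'$, for some $a',b'>0$.  Comparison with
the Hopf--Lax solutions gives, for $s<s'$,
\begin{align}
 w(x,s')&\le w(y,s)+CL(x-y,s'-s)+C(s'-s)\quad\text{for all }y,\label{eq:upper}\\
 w(x,s')&\ge\min_y\{w(y,s)+cL(x-y,s'-s)\}-C(s'-s).\label{eq:lower}
\end{align}
The Hopf--Lax operators form monotone semigroups, so both bounds extend across
the partition points.  Taking $s=t-1$ shows that $w$ is within $C$ of
$\min w(\cdot,t-1)$ during $[t-\frac12,t]$.

Fix $x$ and $n\ge2$.  Put $t_j=t-2^{-j}$ for $1\le j\le n$, and put $t_{n+1}=t$
and $y_{n+1}=x$.  Going backward, let $y_j$ attain the minimum in
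\eqref{eq:lower} for the point $(y_{j+1},t_{j+1})$ and $s=t_j$.  With
$\gamma_j=L(y_{j+1}-y_j,t_{j+1}-t_j)$, summation gives
\[
 \sum_j\gamma_j\le C,\qquad w(y_j,t_j)\le w(x,t)+C2^{-j}.
\]
Since $|y_{i+1}-y_i|\le\gamma_i^{1/q'}2^{-i/q}$, we have
\[
 L(x-y_j,2^{-j})^{1/q'}\le\sum_{i\ge j}\gamma_i^{1/q'}2^{-(i-j)/q}.
\]
Young's convolution inequality gives $\sum_jL(x-y_j,2^{-j})\le C$.  So some
$j\in[n/2,n]$ has $L(x-y_j,2^{-j})\le C/n$.

If $|x'-x|\le2^{-n}$, then $L(x'-x,2^{-j})\le2^{-n}$.  Applying \eqref{eq:upper}
from $(y_j,t_j)$ to $(x',t)$ gives $w(x',t)\le w(x,t)+C/n$.  Exchanging $x$ and
$x'$ completes the proof.
\end{proof}

In case (c), condition (S) fails, and we obtain mixing from controllability.  The
saturation argument below follows \citet{agrachev2005}, in the form used for
Schr\"odinger phases by \citet{duca2025}.

Call $f\in E$ \emph{realizable} if, for every $u\in E$, every $\eps>0$, and all
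sufficiently small $\tau>0$,
\[
 \inf_s\PP\bigl(\norm{\Phi_{s,s+\tau}u-u-f}<\eps\bigr)>0 .
\]

\begin{lemma}[Generation of all Fourier modes]\label{lem:saturation}
In case \textup{(c)}, every $f\in E$ is realizable.
\end{lemma}

\begin{proof}
By nonexpansiveness it suffices to test smooth $u$.  The realizable elements form
a closed set.  They are closed under sums, because events on successive intervals
are independent and the errors at most add.

Let $f$ lie in the span of the forced modes.  With positive probability,
independent of $s$, the path $Z$ stays uniformly $C^1$-close to $(t-s)f/\tau$ on
$[s,s+\tau]$.  On this event, comparison with $u\pm C(t-s)$ gives
$|w-u|\le C\tau$, with $C$ independent of $\tau$.  So $f$ is realizable.

Next let $f$ be smooth, with all its real multiples realizable.  We claim that
$-\frac12|Df|^2$ is realizable.  Put $\lambda=\tau^{-1/2}$ and
\[
 \psi(x,t)=u+\lambda f-\tfrac12\lambda^2(t-s')|Df|^2,\qquad 0\le t-s'\le\tau .
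\]
Then $D\psi=\lambda Df+O(1)$.  Suppose that the path $Z$ started at $s'$ satisfies
$\norm Z_{C^1}\le\eps\le1$ on this interval, which has positive probability.
Uniformly in $s'$, we then have
\[
 \partial_t\psi+H(x,t,D\psi+DZ)=o(\lambda^2)\qquad(\tau\to0).
\]
By comparison, the solution of \eqref{eq:w} with datum $u+\lambda f$ stays within
$o(\lambda^2)\tau=o(1)$ of $\psi$.

Now fix a small $\tau$, and then a much smaller $\tau'$.  Realize $\lambda f$ in
time $\tau'$.  Follow $\psi$ for time $\tau-2\tau'$, which ends near
$u+\lambda f-\frac12|Df|^2$.  From that function, realize $-\lambda f$ in time
$\tau'$.  The three events are independent, and the total error is $O(\eps)$.
This proves the claim.

Call $\bk\in\Z^d$ \emph{available} if $A\cos(\bk\cdot x+\varphi)$ is realizable
for all real $A,\varphi$.  Then $-\bk$ is also available.  Let $\bk,\bl$ be
available, and set
\[
 f=A\cos(\bk\cdot x+\varphi)+\cos(\bl\cdot x),\qquad
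 g=A\sin(\bk\cdot x+\varphi)-\sin(\bl\cdot x).
\]
Modulo constants,
\[
 -\tfrac12|Df|^2-\tfrac12|Dg|^2
 =A(\bk\cdot\bl)\cos\bigl((\bk+\bl)\cdot x+\varphi\bigr).
\]
So $\bk+\bl$ is available whenever $\bk\cdot\bl\ne0$.

Starting from $\one$ and adding the $e_i$, we obtain every vector with positive
coordinates.  If $\bk\cdot\one\ge0$, then $\bk+n\one$ is such a vector for large
$n$.  We may subtract $\one$ from it $n$ times, since $(\bk+j\one)\cdot\one>0$
for $j\ge1$.  By symmetry, every $\bk$ is available.  Trigonometric polynomials
are dense in $E$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hj}]
(a) Let $F_j$ be the unforced solution operator from time $j-1$ to time $j$.
Lemma~\ref{lem:modulus} with $Z=0$ gives (C) with $k=1$.
Theorem~\ref{thm:additive} gives \eqref{eq:hj-rate}.

(b) Fix an integer $k\ge1$, put $\tau=1/k$, and replace $W$ by the step path
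$W^\tau(t)=W(\tau\lceil t/\tau\rceil)$.  The resulting operators
$\Phi^\tau_{s,t}$ have the form \eqref{eq:system}, with $k(t-s)$ steps, noise law
$\mu$, and amplitude $\sigma\sqrt\tau$.

Given $\eta$, choose $\Lambda$ so that
$\sup_{0\le t\le1}\norm{W(t)}_{C^1}\le\Lambda$ with probability at least
$1-\eta$.  Lemma~\ref{lem:modulus} then gives (C) with this $k$ and with sets
$K_\eta$ independent of $\tau$ and $\sigma$.  By Theorem~\ref{thm:additive},
\[
 \PP\bigl(\Delta(\Phi^\tau_{s,t})>\eps\bigr)
 \le2\exp\Bigl(-\frac{c_\eps k(t-s)}{k+k\sigma^{-2}}\Bigr)
 \le2e^{-c_\eps\sigma^2(t-s)/2}.
\]

It remains to let $\tau\to0$.  For a smooth datum $u_0$, the corresponding
function $w^\tau$ is continuous and lies between $u_0\pm C(t-s)$, uniformly in
$\tau$ on bounded time intervals.  The viscosity inequalities on each open step
extend to its right endpoint, so they hold at all times.  The Hamiltonians in
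\eqref{eq:w} converge locally uniformly.  Relaxed limits and comparison therefore
give $\Phi^\tau_{s,t}u_0\to\Phi_{s,t}u_0$ uniformly.  Smooth data are dense, so
$\Delta(\Phi_{s,t})\le\liminf_\tau\Delta(\Phi^\tau_{s,t})$.  Fatou's lemma gives
\eqref{eq:hj-rate}.

(c) By Lemma~\ref{lem:modulus}, there is a compact $K\subset E$ with
$\PP(\Phi_{s,t}(E)\subset K)\ge1/2$ whenever $t-s\ge1$.  Fix $\eta>0$ and a
finite $\eta$-net $\{u_i\}$ of $K$.  By Lemma~\ref{lem:saturation}, there are
$\tau\le1$ and $\beta>0$ with $\PP(\norm{\Phi_{s,s+\tau}u_i}<\eta)\ge\beta$ for
all $s$ and $i$.  Conditioning at time $s+2-\tau$ gives
\[
 \PP\bigl(\norm{\Phi_{s,s+2}u}<2\eta\bigr)\ge\beta/2\qquad(u\in E).
\]
Drive two solutions by independent noises on successive intervals of length two,
until both end an interval with norm less than $2\eta$.  Use the same noise
afterward.  This coupling shows that $\Phi_{s,s+2n}$ is
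$(4\eta+(1-\beta^2/4)^n)$-mixing.  This number can be made arbitrarily small, so
Theorem~\ref{thm:main} gives \eqref{eq:hj-rate}.

In each case, \eqref{eq:hj-rate} and \eqref{eq:monotone} show that almost surely
$\Delta(\Phi_{s,t})\to0$ in both limits, for all values of the fixed endpoint.
As $s\to-\infty$, the closed sets $\overline{\Phi_{s,t}(E)}$ decrease to a single
point $u^*(t)$.  By continuity, $\Phi_{s,t}u^*(s)=u^*(t)$.  Since the operators
commute with constants, a choice of representative at time zero determines a
solution on $\Td\times\R$.

Any solution defined for all times belongs to every one of these sets.  It
therefore agrees with $u^*$ modulo a constant, and the constant does not depend
on time.  Finally, $\osc(\Phi_{s,t}u_0-u^*(t))\le\Delta(\Phi_{s,t})$ for every
$u_0$.
\end{proof}

\section{A two-state illustration}\label{sec:example}
Let $\cX=\{1,2\}$, write $m=\min V$ and $M=\max V$, and consider the turn-based
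game with Bellman operator
\begin{equation}\label{eq:example}
 (\cT V)(1)=\min\{M,m+1\},\qquad
 (\cT V)(2)=\min\{\max\{m,M-1\},m+1\}.
\end{equation}
Let $\zeta_t=\xi_t(1)-\xi_t(2)$ be uniform on $[-1,1]$.  In the coordinate
$z=V(1)-V(2)$, one step of \eqref{eq:recursion} is
\[
 z\longmapsto\chi(z+\sigma\zeta_t),\qquad \chi(z)=\min\{|z|,(2-|z|)_+\}.
\]
The range of $\chi$ is $[0,1]$, so Theorem~\ref{thm:dp} applies, including part
(iii).

\begin{proposition}[Lower bounds]\label{prop:lower}
For the game \eqref{eq:example},
\[
 \PP\Bigl(\Delta_{0,T}\ge\frac13\Bigr)\ge\frac12\quad\text{if }
 T\le\frac1{6\sigma^2},\qquad
 \PP\Bigl(\Delta_{0,T}\ge\frac{\sigma}{2T}\Bigr)\ge\frac12\quad
 \text{for all }T\ge1 .
\]
\end{proposition}

\begin{proof}
The map $\chi$ is the identity on $[0,1]$.  The orbits of $z=1/3$ and $z=2/3$
therefore stay at distance $1/3$ until a partial sum of the $\sigma\zeta_t$
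leaves $(-1/3,1/3)$.  By Kolmogorov's inequality, this happens within $T$ steps
with probability at most $3\sigma^2T$.  This proves the first bound.

For the second, start from $0$ and $h=\sigma/(2T)$.  All arguments of $\chi$ lie
in $[-1,2]$.  There $\chi$ has slopes $\pm1$, with corners only at $0$ and $1$.
The distance remains $h$ unless a corner falls between the two arguments.  At each
step this has conditional probability at most $h/\sigma$.  A union bound over $T$
steps gives the claim.
\end{proof}

Thus the factor $\sigma^{-2}$ in \eqref{eq:dp} is optimal, and the polynomial
decay in Theorem~\ref{thm:dp}(iii) cannot be replaced by exponential decay.

\section{Concluding remarks}\label{sec:conclusion}
For nonexpansive maps of a convex set with uniformly totally bounded images,
uniform forgetting in law already gives pathwise forgetting.  Hence forgetting of
the terminal reward does not require a single optimizing agent or a hyperbolic
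steady state.  Under (C), any noise satisfying (S) produces it on the time scale
$k+\sigma^{-2}$.  The same argument gives the one force--one solution principle
for the nonconvex Hamiltonians of Section~\ref{sec:hj}.

The constants in \eqref{eq:constants} are very large, and we do not claim that
their dependence on the accuracy is sharp.  Two quantitative questions remain:
the best exponent $\alpha$ for finite games, and the dependence of the forgetting
time on $\sigma$ when only finitely many modes are forced.

\begingroup
\small
\begin{thebibliography}{99}

\bibitem[Agrachev and Sarychev(2005)]{agrachev2005}
A.~A. Agrachev and A.~V. Sarychev.
Navier--Stokes equations: controllability by means of low modes forcing.
\emph{J. Math. Fluid Mech.}, 7:108--152, 2005.

\bibitem[Barles(1994)]{barles1994}
G.~Barles.
\emph{Solutions de viscosit\'e des \'equations de Hamilton--Jacobi}.
Springer, 1994.

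\bibitem[Barles and Souganidis(2000)]{barles2000}
G.~Barles and P.~E. Souganidis.
Some counterexamples on the asymptotic behavior of the solutions of
Hamilton--Jacobi equations.
\emph{C. R. Acad. Sci. Paris S\'er. I}, 330:963--968, 2000.

\bibitem[Bednarski et~al.(2025)]{bednarski2025}
S.~Bednarski, J.~DeWitt, and A.~Quas.
Effective gaps between singular values of non-stationary matrix products subject
to non-degenerate noise. arXiv:2507.04058, 2025.

\bibitem[Brodskii and Milman(1948)]{brodskii1948}
M.~S. Brodskii and D.~P. Milman.
On the center of a convex set.
\emph{Dokl. Akad. Nauk SSSR}, 59:837--840, 1948.

\bibitem[Cannarsa and Cardaliaguet(2010)]{cannarsa2010}
P.~Cannarsa and P.~Cardaliaguet.
H\"older estimates in space-time for viscosity solutions of Hamilton--Jacobi
equations. \emph{Comm. Pure Appl. Math.}, 63:590--629, 2010.

\bibitem[Crandall et~al.(1992)]{cil1992}
M.~G. Crandall, H.~Ishii, and P.-L. Lions.
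User's guide to viscosity solutions of second order partial differential
equations. \emph{Bull. Amer. Math. Soc.}, 27:1--67, 1992.

\bibitem[Debussche and Vovelle(2015)]{debussche2015}
A.~Debussche and J.~Vovelle.
Invariant measure of scalar first-order conservation laws with stochastic
forcing. \emph{Probab. Theory Related Fields}, 163:575--611, 2015.

\bibitem[Dirr and Souganidis(2005)]{dirr2005}
N.~Dirr and P.~E. Souganidis.
Large-time behavior for viscous and nonviscous Hamilton--Jacobi equations forced
by additive noise. \emph{SIAM J. Math. Anal.}, 37:777--796, 2005.

\bibitem[Duca and Nersesyan(2025)]{duca2025}
A.~Duca and V.~Nersesyan.
Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger
equation. \emph{J. Eur. Math. Soc.}, 27, 2025.

\bibitem[E et~al.(2000)]{ekms2000}
W.~E, K.~Khanin, A.~Mazel, and Ya.~Sinai.
Invariant measures for Burgers equation with stochastic forcing.
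\emph{Ann. of Math.}, 151:877--960, 2000.

\bibitem[Evans and Souganidis(1984)]{evans1984}
L.~C. Evans and P.~E. Souganidis.
Differential games and representation formulas for solutions of
Hamilton--Jacobi--Isaacs equations.
\emph{Indiana Univ. Math. J.}, 33:773--797, 1984.

\bibitem[Fathi and Mather(2000)]{fathi2000}
A.~Fathi and J.~N. Mather.
Failure of convergence of the Lax--Oleinik semi-group in the time-periodic case.
\emph{Bull. Soc. Math. France}, 128:473--483, 2000.

\bibitem[Flandoli et~al.(2017)]{flandoli2017}
F.~Flandoli, B.~Gess, and M.~Scheutzow.
Synchronization by noise for order-preserving random dynamical systems.
\emph{Ann. Probab.}, 45:1325--1350, 2017.

\bibitem[Hairer et~al.(2011)]{hairer2011}
M.~Hairer, J.~C. Mattingly, and M.~Scheutzow.
Asymptotic coupling and a general form of Harris' theorem with applications to
stochastic delay equations.
\emph{Probab. Theory Related Fields}, 149:223--259, 2011.

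\bibitem[Huang and Song(2026)]{huang2026}
P.~C. Huang and Z.~Song.
Horizon-uniform sensitivity and decay of terminal reward perturbations in
discrete-time Pontryagin systems. arXiv:2606.17762, 2026.

\bibitem[Iturriaga and Khanin(2003)]{iturriaga2003}
R.~Iturriaga and K.~Khanin.
Burgers turbulence and random Lagrangian systems.
\emph{Comm. Math. Phys.}, 232:377--428, 2003.

\bibitem[Iturriaga et~al.(2020)]{ikz2020}
R.~Iturriaga, K.~Khanin, and K.~Zhang.
Exponential convergence of solutions for random Hamilton--Jacobi equations.
\emph{Stoch. Partial Differ. Equ. Anal. Comput.}, 8, 2020. arXiv:1703.10218.

\bibitem[Merlet(2010)]{merlet2010}
G.~Merlet.
Memory loss property for products of random matrices in the max-plus algebra.
\emph{Math. Oper. Res.}, 35:160--172, 2010.

\bibitem[Na and Anitescu(2020)]{na2020}
S.~Na and M.~Anitescu.
Exponential decay in the sensitivity analysis of nonlinear dynamic programming.
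\emph{SIAM J. Optim.}, 30:1527--1554, 2020.

\bibitem[Shin et~al.(2022)]{shin2022}
S.~Shin, M.~Anitescu, and V.~M. Zavala.
Exponential decay of sensitivity in graph-structured nonlinear programs.
\emph{SIAM J. Optim.}, 32:1156--1183, 2022.

\bibitem[Trahtman(2009)]{trahtman2009}
A.~N. Trahtman.
The road coloring problem. \emph{Israel J. Math.}, 172:51--60, 2009.

\end{thebibliography}
\endgroup
\end{document}
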